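# Multi-term disjunctive cuts from $2^{(1-\Theta(\varepsilon))|I|}$ subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Luedtke showed that a disjunctive cut for the epigraph of a function of binary variables can be separated with $2^{|I|}$ subproblems, provided the cut is supported on the set $I$ of enumerated variables. We reduce this number exponentially and remove the restriction on the support. Our cuts are exactly valid. Up to an arbitrarily small additive error, they are as violated as the best cut from the disjunction with integrality tolerance $\varepsilon$. For $\varepsilon\le 1/12$, a deterministic algorithm finds such a cut with $2^{(1-1.8\varepsilon)|I|+o(|I|)}$ subproblems, up to a polynomial factor. Conversely, every algorithm that accesses the function through subproblems needs $2^{(1-60\varepsilon)|I|}$ of them, up to a polynomial factor, even if it is adaptive and randomized. For integer-valued subproblems and Lipschitz constant $L$, the original sparse cuts are recovered exactly from $2^{(1-\Theta(1/L))|I|}$ subproblems, and this order is also optimal.

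**Keywords:** Disjunctive cuts · Epigraph · Sparsity · Oracle complexity

## 1 Introduction

This paper concerns the cost of separating valid inequalities for the set
$$E=\{(\theta,x)\in\mathbb R\times X:\theta\ge Q'(x)\},\qquad X\subseteq\{0,1\}^n .$$
Such sets arise in Benders decomposition, where $Q'$ is the value of a linear program (LP) whose right-hand side depends on $x$. Information about $Q'$ is then obtained by solving LP subproblems, and the number of subproblems is the natural measure of cost.

Disjunctive programming [2] derives cuts for $E$ by enumerating the values of the variables in a set $I\subseteq[n]$. Write $K=|I|$. The method of Perregaard and Balas [12] solves a subproblem for each of the $2^K$ terms in every round. The main result of Chen and Luedtke [6, Proposition 1] is that one round suffices for cuts supported on $I$, which they call $I$-sparse. They identify the remaining $2^K$ subproblems as the dominant cost. Recent work of Fang et al. [9] avoids full enumeration by using a different disjunction, built around a Hamming neighborhood of the current solution.

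With exact integrality, a factor of about $2^K$ is known to be unavoidable in closely related models, including first-order oracles [3] and general branch-and-bound [7, 8]. The closest positive result we know is due to Brakensiek and Guruswami [4]. Given an LP in $K$ variables that has a binary solution, their random walk finds a solution within $\varepsilon$ of a binary vector, in each coordinate, in time $(2-2\varepsilon)^K$ times a polynomial.

We determine the order of the saving that such a tolerance permits in cut generation. Up to polynomial factors, the number of subproblems needed lies between
$$2^{(1-60\varepsilon)K}\qquad\text{and}\qquad 2^{(1-1.8\varepsilon)K+O(K^{2/3})}$$
for $0<\varepsilon\le1/12$. In this range $(2-2\varepsilon)^K\ge 2^{(1-1.51\varepsilon)K}$, so our count is exponentially below the bound of [4] as well. Our algorithm is deterministic, so the validity of a cut never depends on chance. These bounds count subproblems only: we do not improve the total running time in [4].

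In §2 we define the separation problem and give a nonadaptive method that contains the result of [6] as a special case. In §3 we prove the upper bound, for cuts of any support. In §4 we prove the lower bound, which also applies to the number of terms in any convex disjunction. We close in §5 with open questions.

## 2 Multi-term 0-1 disjunctive cuts with a tolerance

Let $R\subseteq[0,1]^n$ be a polytope with $R\cap\{0,1\}^n=X\ne\emptyset$. Let $Q:R\to\mathbb R$ be a convex polyhedral extension of $Q'$, such as an LP value function. A *subproblem* minimizes $Q$ minus a linear function over $R$, subject to bounds on the variables. Solving it returns an optimal solution and a basic optimal dual solution, or a Farkas certificate of infeasibility.

### 2.1 The separation problem

Fix a nonempty $I\subseteq[n]$. For $\chi\in\{0,1\}^I$, $\varepsilon\ge0$ and $\mu\in\mathbb R^n$, let
$$R_\varepsilon(\chi)=\{x\in R:|x_i-\chi_i|\le\varepsilon,\ i\in I\},$$
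$$\nu_\varepsilon(\chi;\mu)=\min\{Q(x)-\mu^Tx:x\in R_\varepsilon(\chi)\},\qquad \eta_\varepsilon(\mu)=\min_\chi\nu_\varepsilon(\chi;\mu). \tag{1}$$
A minimum over the empty set is $+\infty$, and absolute values of vectors are taken coordinatewise. Since $\chi$ is binary, $|x_i-\chi_i|$ is an affine function on $[0,1]^n$.

The disjunctive relaxation studied in [6] is
$$E_I^Q=\{(\theta,x):x\in R,\ x_I\in\{0,1\}^I,\ \theta\ge Q(x)\}\supseteq E .$$
The cut $\theta\ge\mu^Tx+\eta$ is valid for $E_I^Q$ if and only if $\eta\le\eta_0(\mu)$. It remains valid when integrality is enforced only to tolerance $\varepsilon$ if and only if $\eta\le\eta_\varepsilon(\mu)$.

**Definition 1.** Let $\hat x\in[0,1]^n$, let $M\subseteq\mathbb R^n$ be a polytope of permitted slopes with $0\in M$, and put
$$g_\varepsilon=\max_{\mu\in M}\ \big(\mu^T\hat x+\eta_\varepsilon(\mu)\big).$$
A cut $\theta\ge\mu^Tx+\eta$ with $\mu\in M$ is *$(\varepsilon,\delta)$-optimal* if it is valid for $E_I^Q$ and $\mu^T\hat x+\eta\ge g_\varepsilon-\delta$.

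The polytope $M$ serves as a normalization. A box in the coordinates $I$ gives $I$-sparse cuts, and a full-dimensional box permits any support. The tolerance affects only the guaranteed strength of a cut, not its validity.

### 2.2 $I$-sparse inequalities from fewer subproblems

Chen and Luedtke separate $I$-sparse cuts by solving
$$\max\Big\{\mu_I^T\hat x_I+\eta:\ \mu_I^T\chi+\eta\le \ell(\chi),\ \chi\in\{0,1\}^I\Big\} \tag{2}$$
with $\ell(\chi)=\nu_0(\chi;0)$. We first give a cheaper choice of $\ell$. It adapts the block partition with which Alon and Holzman [1] bound families containing no focal family.

For an integer $r\ge1$, partition $I$ into blocks $J_1,\dots,J_r$, each of size at least $\lfloor K/r\rfloor$, and set
$$\ell(\chi)=\max_{j\in[r]}\ \min\{Q(x):x\in R,\ x_i=\chi_i\text{ for }i\in I\setminus J_j\}. \tag{3}$$

**Proposition 1.** *All values (3) are determined by at most $r2^{K-\lfloor K/r\rfloor}$ subproblems, and*
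$$\nu_{1/r}(\chi;0)\le\ell(\chi)\le\nu_0(\chi;0)\qquad\text{for all }\chi\in\{0,1\}^I .$$
*Hence every feasible solution of (2) is an $I$-sparse cut, and every cut supported on $I$ that is valid at tolerance $1/r$ is feasible in (2).*

*Proof.* The $j$th minimum in (3) depends only on $\chi_{I\setminus J_j}$, which gives the count. Each minimum is over a superset of $R_0(\chi)$, which gives the second inequality.

For the first inequality, assume $\ell(\chi)<\infty$. Let $x^j$ attain the $j$th minimum, and let $\bar x$ be the average of $x^1,\dots,x^r$. For each $i\in I$, at most one of these points differs from $\chi$ in coordinate $i$. Thus $\bar x\in R_{1/r}(\chi)$, and $Q(\bar x)\le\ell(\chi)$ by convexity.

Feasible solutions of (2) are valid because $\ell\le\nu_0(\cdot\,;0)$. For the last assertion, we use the following form of validity at tolerance $1/r$ for a cut supported on $I$: the cut is evaluated at the binary vector to which $x_I$ rounds. That is, $Q(x)\ge\mu_I^T\chi+\eta$ for all $\chi$ and all $x\in R_{1/r}(\chi)$. The first inequality then gives feasibility in (2). ∎

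This rounded form of validity is used only in Proposition 1. Remark 1 and §3 treat the form in Definition 1.

For $r>K$ some block is empty, so $\ell=\nu_0(\cdot\,;0)$ and we recover [6, Proposition 1]. As in [6], the subproblems do not depend on $\hat x$, and their values can be reused. A Lipschitz condition turns the tolerance into an error bound, and integrality removes the error.

**Corollary 2.** *Suppose $R=[0,1]^n$ and $|Q(x)-Q(x')|\le L\|x-x'\|_\infty$ whenever $x$ and $x'$ agree outside $I$. For every $\hat x$, the LP (2) with the values (3) gives a cut whose violation is within $L/r$ of that of the best $I$-sparse cut. If the values $\nu_0(\chi;0)$ are integers and $r>L$, then $\nu_0(\chi;0)=\lceil\ell(\chi)\rceil$. In that case $r2^{K-\lfloor K/r\rfloor}$ subproblems determine all $I$-sparse cuts exactly.*

*Proof.* Replacing $x_I$ by $\chi$ in a point of $R_{1/r}(\chi)$ changes $Q$ by at most $L/r$. Hence $\nu_0(\chi;0)-L/r\le\ell(\chi)\le\nu_0(\chi;0)$, and both claims follow. ∎

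The integrality assumption holds, for example, if $Q'$ is integer valued and $Q$ is monotone in each coordinate.

**Remark 1.** Suppose $\eta\le\eta_{1/r}(\mu)$, with $\mu$ of any support. Apply Proposition 1 to $Q(x)-\mu^Tx$, and for each $\chi$ keep a partial assignment attaining the maximum in (3). This gives a 0-1 disjunction with at most $r2^{K-\lfloor K/r\rfloor}$ terms for which $\theta\ge\mu^Tx+\eta$ is valid.

## 3 An adaptive rule for selecting the terms

### 3.1 Generating a cut with a given slope

Chen and Luedtke suggest, without a bound on the savings, that Benders cuts could stand in for some subproblem values [6, §2.3]. The following algorithm is in that spirit. It uses the dual solution of one subproblem to dismiss other terms.

> **Algorithm 1: Computing a valid intercept for the slope $\mu$**
>
> 1. Set $U\leftarrow\{0,1\}^I$.
> 2. While $U\ne\emptyset$:
>    - Choose any $\chi\in U$ and solve the subproblem defining $\nu_\varepsilon(\chi;\mu)$.
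>    - Let $a\in\mathbb R_+^I$ be the dual or Farkas multipliers of the bounds $|x_i-\chi_i|\le\varepsilon$.
>    - Delete from $U$ every $\chi'$ with $a^T|\chi'-\chi|\le\varepsilon\|a\|_1$.
> 3. Return the smallest optimal value $\eta$ found and a solution $\bar x$ attaining it.

**Proposition 3.** *Algorithm 1 terminates with $\eta_\varepsilon(\mu)\le\eta\le\eta_0(\mu)$.*

*Proof.* Each iteration deletes $\chi$ itself, so the algorithm terminates. The first inequality follows from (1).

If the subproblem for $\chi$ is feasible, LP duality gives
$$Q(x)-\mu^Tx+a^T|x_I-\chi|-\varepsilon\|a\|_1\ge\nu_\varepsilon(\chi;\mu)\qquad\text{for all }x\in R .$$
Thus $\nu_0(\chi';\mu)\ge\nu_\varepsilon(\chi;\mu)\ge\eta$ for each deleted $\chi'$. If the subproblem is infeasible, then $a^T|x_I-\chi|>\varepsilon\|a\|_1$ on $R$, so $R_0(\chi')=\emptyset$ for each deleted $\chi'$. Every $\chi'$ is eventually deleted, so $\eta\le\eta_0(\mu)<\infty$. ∎

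### 3.2 The number of iterations

The vectors chosen by Algorithm 1 form a code in which each word measures its distance to later words with its own weights. We bound the size of such a code by following the outline of the Elias bound in coding theory: cover the words by cells, and apply a Plotkin-type inequality in each cell. The changing weights call for a different choice of cells. An energy increment argument handles the fact that distances are controlled in one direction only.

**Lemma 4.** *Let $0<\varepsilon\le1/12$. Suppose $\chi^1,\dots,\chi^N\in\{0,1\}^I$ and $a^1,\dots,a^N\in\mathbb R^I_+$ satisfy $\|a^j\|_1=K$ and*
$$(a^j)^T|\chi^j-\chi^l|>\varepsilon K\qquad\text{for all }j<l .$$
*Then $N\le2^{(1-1.8\varepsilon)K+O(K^{2/3})}$, with an absolute implied constant.*

*Proof.* Put $\sigma=K^{-1/3}$. The vectors $\chi^j$ are distinct, so $N\le 2^K$, which suffices if $\varepsilon\le2\sigma$. Otherwise let $\varepsilon'=\varepsilon-2\sigma$ and $q=4\varepsilon'\in(0,1/3]$.

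A *cell* is a pair $(J,\xi)$ with $J\subseteq I$ and $\xi\in\{0,1\}^{I\setminus J}$. An index $j$ is a *member* of this cell if $\chi^j_{I\setminus J}=\xi$ and
$$\sum_{i\in J}(1+a^j_i)^2\le8(\varepsilon-\sigma)K. \tag{4}$$
Give the cell the weight $q^{|J|}(1-q)^{K-|J|}/(2-q)^K$. The weights of all cells sum to $1$.

*Step 1: each cell has fewer than $2^{K^{2/3}+1}$ members.* For a member $j$, define $z^j,v^j\in\mathbb R^J$ by $z^j_i=2\chi^j_i-1$ and $v^j_i=a^j_iz^j_i$. Then $\|v^j+z^j\|_2^2$ is the left side of (4), and $\|v^j\|_2^2\le 8\varepsilon K\le K$. Members $j<l$ agree outside $J$, so
$$\langle v^j,z^j-z^l\rangle=2(a^j)^T|\chi^j-\chi^l|>2\varepsilon K .$$

Let $A$ and $B$ be nonempty sets of members of equal size, with all of $A$ preceding all of $B$. Denote averages by bars. Averaging over $j\in A$ and $l\in B$ gives
$$2\varepsilon K<\frac1{|A|}\sum_{j\in A}\langle v^j-\bar v_A,\,z^j-\bar z_A\rangle+\langle\bar v_A,\,\bar z_A-\bar z_B\rangle .$$
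We have $\langle v,z\rangle\le\|v+z\|_2^2/4$, and centering does not increase a second moment. So the first term on the right is at most $2(\varepsilon-\sigma)K$, and the second exceeds $2\sigma K$. Cauchy–Schwarz yields $\|\bar z_A-\bar z_B\|_2^2>4\sigma^2K$. By the parallelogram law,
$$\max\{\|\bar z_A\|_2^2,\|\bar z_B\|_2^2\}>\|\bar z_{A\cup B}\|_2^2+\sigma^2K .$$

Starting from $2^h$ members, we can therefore pass to the earlier or later half $h$ times, raising the squared norm of the average by $\sigma^2K$ each time. This squared norm never exceeds $K$. Hence $h\le\sigma^{-2}=K^{2/3}$.

*Step 2: the cells containing a given index have large total weight.* Fix $j$ and put $y_i=1+a^j_i$, so that $\sum_iy_i=2K$. Let $P$ be the law of a random set $J$ containing each $i$ independently with probability $q$. The total weight of the cells containing $j$ is
$$(2-q)^{-K}P(J\text{ satisfies (4)}).$$

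Let $P'$ be the product law with probabilities $p_i=q/y_i$ instead. Under $P'$, the left side of (4) has mean $2qK=8\varepsilon'K$. By Markov's inequality, (4) holds with $P'$-probability at least $\sigma/(\varepsilon-\sigma)\ge12\sigma$.

Under $P'$, the variable $\Lambda=\ln(P'(J)/P(J))$ is a sum of $K$ independent terms. The $i$th term has variance
$$p_i(1-p_i)\ln^2\frac{y_i(1-p_i)}{1-q}\le\frac{\ln^2(3y_i/2)}{3y_i}\le1 .$$
To bound its mean, we use $s\ln s\le(s-1)+(s-1)^2/2$ and $\ln s\ge2(s-1)/(s+1)$ for $s\ge1$. Dropping the subscript $i$, the mean is
$$\begin{aligned}
p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}
&\le\frac qy(y-1-\ln y)+\frac{(q-p)^2}{2(1-q)}\\
&\le(y-1)\left[\frac{q(y-1)}{y(y+1)}+\frac{q^2(y-1)}{2(1-q)y^2}\right]\le\kappa\,(y-1),
\end{aligned}$$
where
$$\kappa=(3-2\sqrt2)q+\frac{q^2}{8(1-q)} .$$
The last step uses $(y-1)/(y(y+1))\le3-2\sqrt2$ and $(y-1)/y^2\le1/4$.

Thus $\Lambda$ has mean at most $\kappa K$ and variance at most $K$. By Chebyshev's inequality, $P'(\Lambda>\kappa K+K^{2/3})\le\sigma$. With $P'$-probability at least $11\sigma$, both (4) and $\Lambda\le\kappa K+K^{2/3}$ hold. Therefore
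$$P(J\text{ satisfies (4)})\ge\sigma e^{-\kappa K-K^{2/3}} .$$

*Step 3: double counting.* Summing the bound of Step 2 over $j$ and applying Step 1 gives
$$N\le2^{K+O(K^{2/3})}\exp\big(K[\ln(1-2\varepsilon')+\kappa]\big).$$
Since $\varepsilon'\le1/12$, we have
$$\kappa\le0.6863\,\varepsilon'+2\varepsilon'^2+12\varepsilon'^3,\qquad \ln(1-2\varepsilon')\le-2\varepsilon'-2\varepsilon'^2-\tfrac83\varepsilon'^3 .$$
The bracket is therefore at most $-\varepsilon'(1.3137-\tfrac{28}3\varepsilon'^2)\le-1.248\,\varepsilon'$. The lemma follows because $1.248>1.8\ln2$ and $\varepsilon'K=\varepsilon K-2K^{2/3}$. ∎

### 3.3 Optimizing the slope

We choose $\mu$ by the classical center-of-gravity method. It relies on Grünbaum's theorem [10]: each side of a hyperplane through the centroid of a convex body contains at least a $1/e$ fraction of its volume.

**Theorem 5.** *Let $0<\varepsilon\le1/12$ and $\delta>0$, and let $D$ be the $\ell_1$-diameter of $M$. A deterministic algorithm finds an $(\varepsilon,\delta)$-optimal cut by solving at most*
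$$\big(1+3n\ln(1+D/\delta)\big)\;2^{(1-1.8\varepsilon)K+O(K^{2/3})}$$
*subproblems.*

*Proof.* In a run of Algorithm 1, only the last iteration can have $a=0$. Scale the other multiplier vectors to have $\ell_1$-norm $K$. Each chosen $\chi$ has survived all earlier deletions, so Lemma 4 bounds the number of iterations. It remains to bound the number of runs.

Let $d=\dim M$. If $d=0$, one run suffices by Proposition 3. Otherwise set $M_1=M$. In round $k$, run Algorithm 1 with the centroid $\mu^k$ of $M_k$. Let $(\eta^k,x^k)$ be its output, and define the affine function
$$f_k(\mu)=Q(x^k)+\mu^T(\hat x-x^k).$$
The cut $(\mu^k,\eta^k)$ is valid by Proposition 3, and its value at $\hat x$ is $f_k(\mu^k)$.

Let $\mu^*$ attain $g_\varepsilon$. Since $x^k$ lies in some $R_\varepsilon(\chi)$, we have $f_k(\mu^*)\ge g_\varepsilon$. If $f_k$ is constant on $M$, the current cut is $(\varepsilon,0)$-optimal and we stop. Otherwise set
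$$M_{k+1}=\{\mu\in M_k:f_k(\mu)\ge f_k(\mu^k)\}.$$
This multiplies the $d$-dimensional volume by at most $1-1/e<e^{-1/3}$.

Let $\gamma=\delta/(D+\delta)$. The set $\mu^*+\gamma(M-\mu^*)\subseteq M$ has relative volume $\gamma^d$. Within $\lceil3d\ln(1/\gamma)\rceil$ rounds, some round $k$ must discard one of its points $\mu$. Since $\|\hat x-x^k\|_\infty\le1$,
$$f_k(\mu^k)>f_k(\mu)\ge f_k(\mu^*)-\gamma D\ge g_\varepsilon-\delta .$$
We return the cut with the largest value at $\hat x$. ∎

## 4 A lower bound of the same order

The lower bound uses a large set of binary vectors any one of which can be hidden from the algorithm. In this section we identify binary vectors with sets, write $u\triangle w$ for the symmetric difference, and write $a(J)=\sum_{i\in J}a_i$.

**Definition 2.** Let $S\subseteq\mathcal U\subseteq\{0,1\}^k$. The family $S$ is *$W$-isolated in $\mathcal U$* if for each $u\in\mathcal U$ there is $a^u\in\mathbb R^k_+$ with
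$$\|a^u\|_1\le W\qquad\text{and}\qquad a^u(u\triangle w)\ge1\quad\text{for all }w\in S\setminus\{u\}.$$

We need such a family of density $2^{-O(k/W)}$ in the cube, up to a polynomial factor. Hamming distance alone cannot provide it. By sphere packing, a code of distance $k/W$ has density $2^{-\Omega(k\log W/W)}$ for fixed large $W$ and growing $k$. The weights must therefore depend on $u$.

### 4.1 Large isolated families

Our first tool is the distinct-residue test of Lecomte and Ramakrishnan [11], from their construction of circuits for Majority. We include its proof in the form we need.

**Lemma 6** ([11]). *Let $c\subseteq[k]$, let $s$ and $b\ge1$ be integers, and suppose $t=\lceil|c|/b\rceil\ge2$. There is a random family $\mathcal T_c\subseteq\{0,1\}^k$ with the following properties.*

1. *Each $w$ with $|w\cap c|=s$ belongs to $\mathcal T_c$ with probability at least $2e^{-|c|/b}$.*
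2. *In every outcome, if $0<\big||u\cap c|-s\big|<t$, then some set of at most $2b$ coordinates meets $u\triangle w$ for all $w\in\mathcal T_c$.*

*Proof.* Split $c$ into blocks $c_1,\dots,c_t$ of size at most $b$. Choose $h\in\mathbb Z_t^t$ uniformly subject to $s+\sum_jh_j\equiv\binom t2\pmod t$. Let $\mathcal T_c$ consist of the sets $w$ for which the residues $|w\cap c_j|+h_j$ are distinct.

The probability in the first claim is $t!/t^{t-1}\ge te^{1-t}\ge2e^{-|c|/b}$. For $u$ as in the second claim, the residues do not sum to $\binom t2$ modulo $t$, so two of them coincide. Every $w\in\mathcal T_c$ differs from $u$ on the union of those two blocks. ∎

Let $\mathcal L_m$ be the family of $m$-subsets of $[k]$. We build an isolated family in $\mathcal L_m$ recursively. Nearby members will share a center $c$, and the map $w\mapsto w\triangle c$ sends them to a much lower layer. Centers are assigned using a random order, as in the partitions of Călinescu, Karloff and Rabani [5].

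Define
$$F(m)=m\Big(\tfrac83\ln\frac km+18\Big),\qquad F(0)=0 .$$
This function is increasing on $[0,k]$.

**Lemma 7.** *For all integers $b\ge1$ and $0\le m\le k/2$, there is a $3b$-isolated family in $\mathcal L_m$ of size at least $e^{-F(m)/b}\binom km$.*

*Proof.* We use induction on $m$, for all $b$ at once. If $m\le b$, take all of $\mathcal L_m$, with weight $1$ on the elements of $u$. If $b=1$, take a single set. It is $1$-isolated, and $\binom km\le(ek/m)^m\le e^{F(m)}$.

Now let $m>b\ge2$, and put
$$t=\lceil m/b\rceil,\qquad s=m-\lfloor m/16\rfloor,\qquad m'=2(m-s)\le m/8 .$$
Since $3\lceil b/2\rceil\le2b$, induction gives a $2b$-isolated family $S'$ in $\mathcal L_{m'}$ of density at least $e^{-2F(m/8)/b}$.

Make the following independent random choices.

- Apply a uniformly random permutation of $[k]$ to $S'$.
- For each $c\in\mathcal L_m$, draw $\mathcal T_c$ from Lemma 6 with parameters $s$ and $b$.
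- Order $\mathcal L_m$ uniformly at random.

For $w\in\mathcal L_m$, let $c(w)$ be the first $c\in\mathcal L_m$ with $|c\cap w|\ge s-2t+2$. Such a set exists because $c=w$ qualifies. Define
$$S=\{w\in\mathcal L_m:\ |w\cap c(w)|=s,\ \ w\in\mathcal T_{c(w)},\ \ w\triangle c(w)\in S'\}.$$

*Isolation.* Fix any outcome and any $u\in\mathcal L_m$. Put weight $1/t$ on each element of $u$. This has total weight at most $b$ and handles all $w\in S$ with $|u\setminus w|\ge t$. Call the other members of $S$ *near*. If there are any, we must handle them with additional weight at most $2b$.

If $w$ and $w'$ are near, then $|w\setminus w'|\le2t-2$, so $|c(w)\cap w'|\ge s-2t+2$. Hence $c(w')$ comes no later than $c(w)$. By symmetry, all near members have the same center $c$. Comparing $u$ with a near member gives $\big||u\cap c|-s\big|<t$. There are two cases.

- If $|u\cap c|\ne s$, add weight $1$ on the set of at most $2b$ coordinates given by Lemma 6. This handles all near members, since they belong to $\mathcal T_c$.
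- If $|u\cap c|=s$, then $u\triangle c\in\mathcal L_{m'}$. Add the weights that the isolation of $S'$ provides for $u\triangle c$. These handle every near $w\ne u$, because $w\triangle c\in S'\setminus\{u\triangle c\}$ and $(u\triangle c)\triangle(w\triangle c)=u\triangle w$.

*Size.* Fix $w\in\mathcal L_m$. The number of $c\in\mathcal L_m$ with $|c\cap w|=i$ is $B_i=\binom mi\binom{k-m}{m-i}$, and
$$\frac{B_{i-1}}{B_i}=\frac{i(k-2m+i)}{(m-i+1)^2},\qquad 1\le i\le m .$$
For $i\le s$ we have $m-i+1>m/16$, so this ratio is at most $\rho:=256k/m$. For $i>s$ we have $i>15m/16$ and $m-i+1\le m/16$, so the ratio is at least $225$. Therefore
$$\sum_{i\ge s-2t+2}B_i\le\Big(\frac1{224}+\sum_{j=0}^{2t-2}\rho^j\Big)B_s\le2\rho^{2m/b}B_s .$$

The center $c(w)$ is uniform among the sets counted on the left. So $|w\cap c(w)|=s$ with probability at least $\frac12\rho^{-2m/b}$. Given an order with this property, the other two conditions defining $S$ are independent. They have probabilities at least $2e^{-m/b}$ and $e^{-2F(m/8)/b}$. Hence
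$$-b\ln\Pr(w\in S)\le2m\ln\rho+m+2F(m/8)=m\Big(\tfrac83\ln\frac km+18\ln2+\tfrac{11}2\Big)\le F(m).$$
By linearity of expectation, some outcome has the required size. ∎

**Proposition 8.** *For all integers $K,b\ge1$, there is a $(3b+1)$-isolated family $S$ in $\{0,1\}^K$ that is closed under complementation and satisfies $|S|\ge2^{K-16K/b}/K$.*

*Proof.* Let $k=K-1$. We first find a $3b$-isolated family $S_0$ in $\{0,1\}^k$ with $|S_0|\ge2^ke^{-11k/b}/K$. If $k\le b$, take the whole cube with unit weights.

Otherwise let $m=\lfloor k/2\rfloor$ and $t=\lceil k/b\rceil$. Intersect the family of Lemma 7 with the family $\mathcal T_{[k]}$ of Lemma 6 for $s=m$. Since $\binom km\ge2^k/K$ and $F(m)\le F(k/2)<10k$, some outcome $S_0$ has the required size. The weights for $u$ are chosen as follows.

- If $|u|=m$, use the weights from Lemma 7.
- If $0<\big||u|-m\big|<t$, use unit weights on the set from Lemma 6.
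- If $\big||u|-m\big|\ge t$, put weight $1/t$ on every coordinate.

Now let $S$ consist of the vectors $(w,0)$ with $w\in S_0$, together with their complements. For $u=(v,0)$, use the weights $(a^v,1)$. For $u=(v,1)$, use the weights of its complement. Finally, $|S|=2|S_0|$ and $11<16\ln2$. ∎

### 4.2 The number of subproblems and the number of terms

We consider adaptive, randomized algorithms that learn about $Q$ only by solving subproblems, with any slopes and any variable bounds. The solver may return any correct answer. It also discloses the rows that have positive dual multipliers. An algorithm *succeeds* if, on each instance, it returns an $(\varepsilon,\delta)$-optimal cut with probability at least $2/3$.

The instances below have $I=[n]$, $R=[0,1]^n$ and $\hat x=(\frac12,\dots,\frac12)$. The polytope $M\ni0$ is arbitrary. The construction is a weighted analogue of the cross-polytope instances in [7, 8].

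**Proposition 9.** *Let $S\ne\emptyset$ be $W$-isolated in $\{0,1\}^K$ and closed under complementation, and suppose $\varepsilon W+\delta<1$. There is a family of convex polyhedral functions, each $W$-Lipschitz in the $\ell_\infty$-norm and $\{0,1\}$-valued on binary vectors, with the following properties.*

1. *Every algorithm that succeeds on this family solves at least $|S|/(6(K+1))$ subproblems in the worst case.*
2. *One of its members $Q_0$ has $g_\varepsilon\ge1-\varepsilon W$. If convex sets $C_1,\dots,C_N\subseteq[0,1]^K$ cover $\{0,1\}^K$, then every cut valid for the epigraph of $Q_0$ over $\bigcup_jC_j$ has value at most $N/|S|$ at $\hat x$.*

*Proof.* For $u\in\{0,1\}^K$, let $f_u(x)=1-(a^u)^T|x-u|$. On the cube, this function is affine, $W$-Lipschitz and at most $1$. It equals $1$ at $u$ and is nonpositive on $S\setminus\{u\}$. Put
$$Q_0=\max\{0,\ \max_uf_u\}.$$
For $w\in S$ with complement $\bar w$, define $Q^w$ in the same way, omitting the pieces $f_w$ and $f_{\bar w}$. Then $Q_0$ equals $1$ on all binary vectors. The function $Q^w$ equals $0$ at $w$ and $\bar w$, and $1$ at the other binary vectors.

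We have $Q_0\ge f_u\ge1-\varepsilon W$ on $R_\varepsilon(u)$. The slope $\mu=0$ therefore shows that $g_\varepsilon\ge1-\varepsilon W$ for $Q_0$. Hence every $(\varepsilon,\delta)$-optimal cut for $Q_0$ has positive value at $\hat x$. No valid cut for $Q^w$ has positive value there, since $\hat x=(w+\bar w)/2$.

Fix an answer to each subproblem for $Q_0$. The subproblem is an LP in the $K+1$ variables $(\theta,x)$, so its basic dual solution uses at most $K+1$ pieces. If it uses neither $f_w$ nor $f_{\bar w}$, the same answer is correct for $Q^w$, because the primal and dual solutions remain feasible and have equal values. In that case we let the solver for $Q^w$ return this answer. Infeasible subproblems have inconsistent bounds and are answered identically for all instances.

Suppose an algorithm solves at most $T$ subproblems. Choose $w\in S$ uniformly, and run the algorithm on $Q_0$ and $Q^w$ with the same random bits. The two runs coincide unless the run on $Q_0$ discloses $f_w$ or $f_{\bar w}$. That run is independent of $w$, so this happens with probability at most $2T(K+1)/|S|$.

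A successful algorithm outputs a cut of positive value with probability at least $2/3$ on $Q_0$ and at most $1/3$ on $Q^w$. Thus $2T(K+1)/|S|\ge1/3$, which proves the first claim.

For the second claim, partition $S$ into at most $N$ nonempty parts, each contained in some $C_j$. The barycenter $x_P$ of a part $P$ lies in that $C_j$. Each $f_u$ is positive on at most one member of $P$, so $Q_0(x_P)\le1/|P|$. Since $S$ is closed under complementation, $\hat x=\sum_P(|P|/|S|)\,x_P$. A valid cut therefore has value at most $N/|S|$ at $\hat x$. ∎

**Theorem 10.** *Let $0<\varepsilon\le1/60$ and $0\le\delta\le1/8$. Every algorithm that finds an $(\varepsilon,\delta)$-optimal cut with probability at least $2/3$ solves, in the worst case, at least*
$$\frac{2^{(1-60\varepsilon)K}}{6K(K+1)}$$
*subproblems. Moreover, there is an instance on which every convex disjunction that covers the binary vectors and yields such a cut has at least $2^{(1-60\varepsilon)K}/(120K)$ terms. Both statements hold for $I$-sparse cuts.*

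*Proof.* Apply Proposition 8 with $b=\lceil4/(15\varepsilon)\rceil$, and put $W=3b+1$. Then $16/b\le60\varepsilon$ and $\varepsilon W\le\frac45+4\varepsilon\le\frac{13}{15}$. Hence $1-\varepsilon W-\delta\ge1/120$, and both bounds follow from Proposition 9. Every cut is supported on $I$ because $I=[n]$. ∎

By Remark 1, the bound on the number of terms also has the right order of saving.

**Remark 2.** Proposition 9 has two consequences for exact separation, where $\varepsilon=\delta=0$.

- The whole cube is $K$-isolated in itself, so $2^K/(6(K+1))$ subproblems are needed in general. Any exponential improvement of the count in [6] thus requires a tolerance or an assumption on $Q$.
- For $L\ge4$, take $b=\lfloor(L-1)/3\rfloor$ in Proposition 8. The resulting instances satisfy the Lipschitz and integrality assumptions of Corollary 2, and they need $2^{K-16K/b}/(6K(K+1))$ subproblems. The saving of order $K/L$ in that corollary is therefore optimal up to a constant factor.

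## 5 Conclusion

At integrality tolerance $\varepsilon$, the number of subproblems needed to separate multi-term 0-1 disjunctive cuts on $K$ variables is $2^{(1-\Theta(\varepsilon))K+o(K)}$, up to a polynomial factor. This holds with or without a restriction on the support of the cut.

The best constant in the exponent lies between $1.8$ and $60$, and we have not determined it. Algorithm 1 maintains a list of $2^K$ vectors, and we do not know whether its subproblem count can be attained as a total running time. We have not tested the methods computationally. The values (3) are the easiest starting point for such a test, since they change only the right-hand sides of the existing cut-generating LP.

## References

1. Alon, N., Holzman, R.: Near-sunflowers and focal families. arXiv:2010.05992 (2020)
2. Balas, E.: Disjunctive programming. Annals of Discrete Mathematics 5, 3–51 (1979)
3. Basu, A., Jiang, H., Kerger, P., Molinaro, M.: Information complexity of mixed-integer convex optimization. arXiv:2308.11153 (2023)
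4. Brakensiek, J., Guruswami, V.: Bridging between 0/1 and linear programming via random walks. In: STOC 2019. arXiv:1904.04860
5. Călinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM Journal on Computing 34(2), 358–372 (2005)
6. Chen, R., Luedtke, J.: Sparse multi-term disjunctive cuts for the epigraph of a function of binary variables. arXiv:2111.07855 (2021)
7. Dadush, D., Tiwari, S.: On the complexity of branching proofs. arXiv:2006.04124 (2020)
8. Dey, S.S., Dubey, Y., Molinaro, M.: Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807 (2021)
9. Fang, K., Byeon, G., Yang, H.: Integral-valid cuts for Benders decomposition via Hamming disjunctions. arXiv:2612.38359 (2026)
10. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics 10, 1257–1261 (1960)
11. Lecomte, V., Ramakrishnan, P.: Optimal shallow circuits for Majority. arXiv:2609.34029 (2026)
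12. Perregaard, M., Balas, E.: Generating cuts from multiple-term disjunctions. In: IPCO 2001, pp. 348–360
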